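# It Is Undecidable Whether Disjunction-free Facts Determine a Recursive Process

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimura, Togashi and Shiratori synthesize a finite-state process from μ-calculus facts written without ∨ and μ. Such facts determine some processes up to strong equivalence, but not all. This paper asks whether one can tell which, and shows that one cannot, even with a single action. The problem is $\Pi^0_1$-complete if the process is compared with finite-state processes, and $\Sigma^0_1$-complete if it is compared with arbitrary transition systems. The same classification holds for two questions about the decidable preorder $\le_d$ induced by the facts: whether everything below a process is strongly equivalent to it, and whether two processes have no common lower bound.

**key words** μ-calculus, process algebra, inductive inference, strong equivalence, undecidability

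## 1 Introduction

Hennessy and Milner [3] showed that a finitely branching process is fixed, up to strong equivalence $\sim$, by its modal properties. This is what makes it reasonable to infer a process from a list of facts about it.

Kimura, Togashi and Shiratori [6] study such inference for recursive processes. They restrict the facts to the fragment $\mathcal L_d$ of the μ-calculus without ∨ and μ, and write $p\le_d q$ when every such fact about $p$ is true of $q$. Their convergence theorem relates the target $p$ to the limit $p'$ of their algorithm by $p\le_d p'$. They also observe that the equivalence $\sim_d$ belonging to $\le_d$ is coarser than $\sim$. So the restriction loses information about some targets and none about others. We ask whether these cases can be told apart:

> Given a finite-state process $p$, is every process with the same $\mathcal L_d$-facts strongly equivalent to $p$?

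The closest earlier work concerns two other problems. The first is to compare two *given* structures in a logic without disjunction. Kurtonina and de Rijke [7] characterized such logics by simulations from sets to points. Jung, Papacchini, Wolter and Zakharyaschev [5] extended the method to Horn description logic, where they proved the comparison EXPTIME-complete. The second is to decide whether a given *formula* characterizes a process. For strong equivalence this is PSPACE-complete in Hennessy–Milner logic and EXPTIME-complete in the μ-calculus; see [1, 2]. Our question has an unknown second process, constrained by infinitely many negative facts. To our knowledge it has not been studied.

We prove that it is undecidable for every nonempty finite alphabet, and we find its exact degree (Theorem 23). We do the same for two questions suggested by the convergence theorem. Given $p'$, does $p\le_d p'$ force $p\sim p'$? Can two given processes lie above one target? In contrast, $\le_d$ is decidable, and so are these two questions with the order reversed (Proposition 6).

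The source of undecidability is a game of two agents who cannot communicate, an idea of Peterson and Reif [8] and of Pnueli and Rosner [9]. The work here is to realize such a game inside $\le_d$, with no specification to constrain the unknown process. Two formulae play the agents. A self-referential construction then makes every possible loss of information depend on the outcome of the game.

Section 2 collects the tools. Section 3 proves the upper bounds, gives the reduction, and derives the main theorem.

## 2 Preliminaries

### 2.1 Algebraic processes

Let $\mathcal A$ be a nonempty finite alphabet of actions. A *state* is a state of any labeled transition system over $\mathcal A$, which may be infinite and infinitely branching. A *process* is a state from which finitely many states are reachable. Up to $\sim$, processes are the closed recursive terms of [6], and they are given to algorithms as finite graphs. We build states with $\mathbf 0$, prefixes, sums and defining equations as usual.

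Write $p_a$ for the set of $a$-successors of $p$, and $p_w$ for the set reached by a word $w$. For a set $P$ put $P_a=\bigcup_{p\in P}p_a$. An *$a$-selection* of $P$ is a subset of $P_a$ that meets $p_a$ for every $p\in P$. If some $p_a$ is empty, there is no $a$-selection. The usual $n$-step approximation of $\sim$ is written $\sim_n$.

### 2.2 μ-calculus without disjunction

Unless stated otherwise, a formula is a closed formula of $\mathcal L_d$:
$$A::=T\mid F\mid x\mid\langle a\rangle A\mid[a]A\mid A\wedge A\mid\nu x.A .$$
For a set $P$ of states, $P\le q$ means that every formula true throughout $P$ is true at $q$. Because of $F$, this forces $P\ne\emptyset$. We write $p\le q$ for $\{p\}\le q$, which is $p\le_d q$, and say that $p$ is *below* $q$.

The next definition and lemma adapt the method of [7]. The two clauses are the back and forth clauses of [5].

**Definition 1** *A relation $R$ between nonempty sets of states and states is a set simulation if $P\,R\,q$ implies, for each action $a$:*

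- *(S1) for each $q'\in q_a$ there is $P'\subseteq P_a$ with $P'R\,q'$;*
- *(S2) for each $a$-selection $U$ of $P$ there are $P'\subseteq U$ and $q'\in q_a$ with $P'R\,q'$.* □

**Lemma 2** *Every set simulation is contained in $\le$. Conversely, consider the pairs $(P,q)$ such that $q$ is a process satisfying every ν-free formula true throughout $P$. These pairs form a set simulation.*

**proof** Put $R[X]=\{q: P\,R\,q\text{ for some }P\subseteq X\}$. Let valuations $V,V'$ satisfy $R[V(x)]\subseteq V'(x)$ for all $x$. We show $R[\,\|A\|_V]\subseteq\|A\|_{V'}$ by induction on open formulae $A$. Constants, variables and conjunctions are immediate. For $[a]B$ use (S1). For $\langle a\rangle B$ use (S2) with $U=P_a\cap\|B\|_V$. If $X=\|\nu x.B\|_V$, the induction hypothesis gives $R[X]\subseteq\|B\|_{V'[x:=R[X]]}$, so $R[X]\subseteq\|\nu x.B\|_{V'}$.

For the converse, (S1) holds with $P'=P_a$, since $[a]B$ is true throughout $P$ whenever $B$ is true throughout $P_a$. If (S2) fails for $U$, choose for each $q'\in q_a$ a ν-free $B_{q'}$ true throughout $U$ and false at $q'$. Then $\langle a\rangle\bigwedge_{q'}B_{q'}$ is true throughout $P$ and false at $q$, a contradiction. □

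Thus, when the right side is a process, $\le$ can be tested with ν-free formulae, is itself a set simulation, and is unaffected by unused actions. Let $\kappa=a.\kappa+a.\mathbf 0$.

**Lemma 3** *Let $z$ be a process.*

1. *If $y\le z$, then $y$ and $z$ have the same initial actions, and each member of $y_a$ is below a member of $z_a$.*
2. *If $P\neq\emptyset$ and $(P,z)$ satisfies (S1) and (S2) with $\le$ for $R$, then $P\le z$.*
3. *If $z$ uses only the action $a$, then $\{a^j.\kappa,\ a^j.\mathbf 0\}\le a^j.z$ for all $j\ge0$.*

**proof** Items 1 and 2 follow from Lemma 2. The pairs $(\{\kappa,\mathbf 0\},z)$, for $z$ using only $a$, form a set simulation, since $\{\kappa,\mathbf 0\}$ has no selection. Item 3 follows from this and item 2. □

**Example 4** Let $t_0=a.\mathbf 0+a.(a.\mathbf 0+b.\mathbf 0)$, $t_1=t_0+a.a.\mathbf 0$ and $t_2=t_1+a.b.\mathbf 0$. Lemma 3(2) gives $t_0\le t_1\le t_2$, and then
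$$a.t_0+a.t_2\ \sim_d\ a.t_0+a.t_1+a.t_2 .$$
The two sides are not strongly equivalent. This confirms Lemma 13 of [6]. The pair printed there does not serve, as $\langle a\rangle(\langle b\rangle T\wedge[b][a][b]F)$ distinguishes it. □

Let $S$ be a finite set of states closed under transitions. For subsets $P$ of $S$ consider the equations
$$x_\emptyset=F,\qquad x_P=\bigwedge_{a\in\mathcal A}\Big([a]x_{P_a}\wedge\bigwedge_{U\text{ an }a\text{-selection of }P}\langle a\rangle x_U\Big)\quad(P\ne\emptyset).\tag{1}$$
Eliminating the variables one at a time with ν gives formulae $\chi_P\in\mathcal L_d$ that define the greatest solution.

**Lemma 5** *For every state $q$, $P\le q$ iff $q\models\chi_P$. In particular $\le$ is decidable on processes.*

**proof** The assignment $x_P\mapsto P$ is a post-fixed point of (1), so $\chi_P$ is true throughout $P$. Conversely, $\{(P,q):q\models\chi_P\}$ is a set simulation. □

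**Proposition 6** *It is decidable whether everything above a process $p$ is strongly equivalent to $p$, and whether two processes $p_1,p_2$ have a common upper bound. The answers are the same among processes and among all states.*

**proof** One can compute a formula $\psi_p$ of the full μ-calculus that holds exactly at the states strongly equivalent to $p$ [12]. The questions concern the satisfiability of $\chi_{\{p\}}\wedge\neg\psi_p$ and of $\chi_{\{p_1\}}\wedge\chi_{\{p_2\}}$. Satisfiability in the μ-calculus is decidable, and satisfiable formulae have finite models [13]. □

The following notions will control the states below a process.

**Definition 7** *A formula is certain at a process $z$ if it is true at every state below $z$. A ν-free formula isolates $t$ in $s_a$ if it is false at $t\in s_a$ and certain at every other member of $s_a$. A process is separated if, for all its reachable states $s$ and all $a$, each member of $s_a$ is isolated by some formula.* □

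**Lemma 8** *If $y\le s$ and $t$ is isolated in $s_a$, then $y$ has an $a$-successor below $t$. Every state below a separated process is strongly equivalent to it.*

**proof** Let $A$ isolate $t$. Then $[a]A$ fails at $s$, hence at $y$. An $a$-successor of $y$ that fails $A$ is below a member of $s_a$, which can only be $t$. Together with Lemma 3(1), this shows that the pairs $(y,s)$ with $y\le s$ and $s$ separated form a strong bisimulation. □

## 3 Determination of a recursive process by its facts

### 3.1 Three decision problems

**Definition 9** *Let $q$ range either over processes or over all states. Among these,*

1. *a process $p$ is determined if $q\sim_d p$ implies $q\sim p$;*
2. *a process $p$ is minimal if $q\le p$ implies $q\sim p$;*
3. *processes $p_1,p_2$ are incompatible if no $q$ is below both.* □

**Proposition 10** *Each of the three properties is $\Pi^0_1$ among processes and $\Sigma^0_1$ among all states.*

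**proof** The first claim holds because $\le$ and $\sim$ are decidable on processes.

For the second, begin with determination. Let $S$ be the set of states reachable from $p$, and let $n=|S|$. A *position* is a pair $(P,s)$ with $P=p_w$ for some word $w$ and $s\in P$. The positions form a computable finite set. A state $y$ *fits* $(P,s)$ if $P\le y\le s$.

We claim that a state fits some position iff it is reachable from some $q\sim_d p$. Such a $q$ fits $(\{p\},p)$. If $y$ fits $(P,s)$, each $a$-successor of $y$ fits $(P_a,s')$ for some $s'\in s_a$. Conversely, let $y'$ fit $(p_{wa},s')$, and choose $s\in p_w$ with $s'\in s_a$. Then $s+a.y'$ is below $s$ by Lemma 3(2), and satisfies $\chi_{p_w}$ by (1). So it fits $(p_w,s)$, and induction on the length of $w$ proves the claim.

It follows that $p$ is determined among all states iff

- (i) every state fitting $(\{p\},p)$ is $\sim_n p$, and
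- (ii) every state fitting a position is $\sim_n$ to a member of $S$.

Necessity follows from the claim. Sufficiency is a standard argument (see [4]), as follows. On $S$, the relations $\sim_{n-1}$ and $\sim_n$ coincide. So by (ii), if $y$ is reachable from $q\sim_d p$ and $s\in S$, then $y\sim_{n-1}s$ implies $y\sim_n s$. Hence $\sim_n$ is a strong bisimulation on such pairs, and by (i) it contains $(q,p)$.

Now $y\le s$ says that $y$ fails each ν-free formula false at $s$. This is a recursive set of first-order conditions. Also, $P\le y$ says that $y\in x_P$ in some post-fixed point of (1), which is first-order with the $x_U$ as additional predicates. Finally, $y\sim_n t$ is first-order for each $t\in S$. So (i) and (ii) are finitely many statements that a recursive first-order theory entails a sentence. By Gödel's completeness theorem they are $\Sigma^0_1$.

For minimality, omit the condition $P\le y$ throughout. Incompatibility is the inconsistency of the theory expressing $y\le p_1$ and $y\le p_2$. □

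### 3.2 A game of two agents

Let $M$ be a Turing machine started on a blank tape. It may accept, reject or run forever. We use a standard simulation by cellular automata (cf. [11]).

**Lemma 11** *From $M$ one can compute a finite set $\Gamma$ with distinct symbols $\#,*,\dagger$, and a map $\delta:\Gamma^2\to\Gamma$ with $\delta(\#,\#)=\#$, having the following property. Define an array on $\mathbb N\times\mathbb Z$ by*
$$\gamma(0,0)=*,\qquad\gamma(0,j)=\#\ \ (j\ne0),\qquad\gamma(t+1,j)=\delta(\gamma(t,j-1),\gamma(t,j)).$$
*If $M$ accepts, then $\dagger$ does not occur and some row consists of $\#$ only. If $M$ rejects, then $\dagger$ occurs.*

**proof** Make $M$ erase its tape before accepting. Simulate it by a cellular automaton $\phi:\Gamma_0^3\to\Gamma_0$ with blank $\#$, starting from one cell $*$ that holds the head. Let an accepting head turn into $\#$ and a rejecting head into $\dagger$. Take $\Gamma=\Gamma_0\cup\Gamma_0^2$, identifying $(\#,\#)$ with $\#$. For $x,y,z\in\Gamma_0$ put $\delta(x,y)=(x,y)$ and $\delta((x,y),(y,z))=\phi(x,y,z)$, and let all other values be $\#$. Then row $2t$ is a shift of the $t$-th configuration, and the odd rows consist of pairs. □

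Note that $\gamma(t,j)=\#$ unless $0\le j\le t$. In each round of the game, each of two agents receives a bit and answers with a symbol.

**Definition 12** *A play of length $n\ge0$ consists, for $i=1,2$, of an input word $h_i\in\{0,1\}^n$ and outputs $o_i(1),\dots,o_i(n)\in\Gamma$. Put $o_i(0)=*$. The play is faulty if, for some $t<n$ and $\{i,j\}=\{1,2\}$, either $o_i(t+1)=\dagger$ or a rule in the table is violated. Here $h_i',h_j'$ are the input prefixes of length $t$.*

| bit $t+1$ of $h_i$ | condition | required $o_i(t+1)$ |
|---|---|---|
| 0 | $h_i'$ contains no 1 | $\delta(\#,o_i(t))$ |
| 0 | $h_j'$ is $h_i'$ with one 1 changed to 0 | $\delta(o_j(t),o_i(t))$ |
| 1 | $h_i'$ contains no 0 | $\delta(o_i(t),\#)$ |
| 1 | $h_j'$ is $h_i'$ with one 0 changed to 1 | $\delta(o_i(t),o_j(t))$ |

*The play is won if it is not faulty and $o_1(n)=\#$. A strategy gives an agent's output as a function of that agent's own inputs so far.* □

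Let $\tau$ be the strategy $\tau(h)=\gamma(|h|,\text{number of 1s in }h)$.

**Lemma 13**

1. *If $M$ accepts, there is $N$ such that every play of length $N$ in which both agents follow $\tau$ is won.*
2. *If $M$ rejects, there is $N$ with the following property. Suppose $n\le N$ and two strategies for $n$ rounds admit no faulty play of length $n$. Then $n<N$, and they admit a play of length $n$ that is not won.*

**proof** The strategy $\tau$ obeys the table, so in item 1 we take a blank row $N$.

In item 2 take a row $N$ containing $\dagger$. Whatever the inputs of agent $i$ up to round $t+1$, some inputs of agent $j$ make a line of the table applicable. By induction on $t$, both strategies therefore agree with $\tau$ for $n$ rounds. As $\dagger$ is never output, $n<N$. Row $n$ is not blank, since row $N$ is not. So $\tau(h_1)\neq\#$ for some $h_1$ of length $n$. □

We now write plays in binary. Let $\ell=3+4|\Gamma|$, and assign the places $4,\dots,\ell$ bijectively to the triples $(i,x,o)\in\{1,2\}\times\{0,1\}\times\Gamma$. The word $\beta_i(x,o)\in\{0,1\}^\ell$ has a 1 exactly at place $i+1$ and at the place of $(i,x,o)$. On words of equal length, $\vee$ is bitwise disjunction and $\preceq$ is the bitwise order.

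A round with inputs $x_1,x_2$ and outputs $o_1,o_2$ has the code $\beta_1(x_1,o_1)\vee\beta_2(x_2,o_2)$. The code of a play is the concatenation of the codes of its rounds. Put
$$G=\{w: w\preceq\text{the code of some won play}\}.$$
To recognize won plays it is enough to remember the last outputs, whether each input word contains a 0 or a 1, and whether the input words differ nowhere, in one place (and in which direction), or in more places. So $G$ is effectively regular.

Codes of distinct rounds are $\preceq$-incomparable, and each begins with 0. This gives two facts.

- (G1) Let $w\succeq$ the code of a play. If the play is faulty, no word of $G$ begins with $w$. If the play is not won, $w\notin G$.
- (G2) No word of $G$ has a 1 at a place of the form $n\ell+1$.

### 3.3 Processes representing the game

**Definition 14** *Let $u,v$ be processes. A certificate for $(u,v)$ is a ν-free formula false at $u$ and certain at $v$. A cover for $(u,v)$ is a finite set $Y$ of processes, each below $v$, with $Y\le u$.* □

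We shall build a pair that has a certificate if $M$ accepts and a cover if $M$ rejects. For now the alphabet may depend on $M$.

Take a complete deterministic automaton for $G$ with state set $Q$, initial state $r$, and all states reachable. Write $q0,q1$ for the successors of $q$, and $G_q$ for the language accepted from $q$. Since $G$ is downward closed, $G_{q1}\subseteq G_{q0}$.

The actions are $a,b,c,e$ and the members of $\mathcal M=Q\cup\{m_1,m_2\}$. A *colour* is a subset of $\mathcal M$, and a *palette* is a nonempty set of colours. For a colour $\lambda$ and a palette $L$ put
$$z_\lambda=c.\mathbf 0+\sum_{m\in\lambda}m.\mathbf 0,\qquad g_L=b.\mathbf 0+b.\sum_{m\in\mathcal M}m.\mathbf 0+\sum_{\lambda\in L}b.z_\lambda .$$
A *node* is a process defined in a finite system of equations $s=g_{L(s)}+\sum a.s'$, where each sum is nonempty and ranges over nodes. A ν-free formula is *local* if it is $T$ or $F$, or its outermost operator is a modality for an action other than $a$. Examples are
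$$K_m=\langle b\rangle(\langle c\rangle T\wedge\langle m\rangle T),\qquad K_m^-=\langle b\rangle(\langle c\rangle T\wedge[m]F).$$
At a node they say that some colour of the palette contains $m$, respectively omits $m$.

**Lemma 15**

1. *If nodes $y,s$ have $L(y)\subseteq L(s)$, every local formula false at $s$ is false at $y$.*
2. *Let a relation on nodes be a bisimulation for the $a$-transitions, with $L(y)\subseteq L(s)$ for all its pairs $(y,s)$. Then $y\le s$ for all its pairs.*
3. *If a state $y$ is below a node $s$, there is $\lambda\in L(s)$ such that $y\models K_m$ for all $m\in\lambda$ and $y\models K_m^-$ for all $m\notin\lambda$.*

**proof** By Lemma 3(2), $\{\mathbf 0,\sum_m m.\mathbf 0,z_\lambda\}\le z_{\lambda'}$ for all colours $\lambda,\lambda'$. Hence $L\subseteq L'$ implies $g_L\le g_{L'}$. This proves item 1, and item 2 follows by induction on ν-free formulae.

In item 3, $[b][c]F$ fails at $s$, hence at $y$. So some $b$-successor of $y$ can perform $c$. It is below some $z_\lambda$ with $\lambda\in L(s)$, and has the same initial actions. □

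**Definition 16** *We use the following nodes.*

- *Each $q\in Q$ is a node with $a$-successors $q0,q1$. Its palette is $\{\{q,m_1\},\{q,m_2\}\}$ if $q$ is final, and $\{\{q\}\}$ otherwise.*
- *The nodes $\mathit{top}$ and $s_*$ are their own only $a$-successors. The palette of $\mathit{top}$ contains all colours. That of $s_*$ is $\{\{m_1,m_2\}\}$.*
- *For $i=1,2$, the palette of $u_i$ consists of all colours omitting $m_i$. For each $(x,o)\in\{0,1\}\times\Gamma$ there is an $a$-cycle $u_i=t_0,t_1,\dots,t_\ell=u_i$. Cycles with the same $x$ share $t_1,\dots,t_i$, and no other inner nodes are shared. Inner nodes have all colours. The node $t_{j-1}$ has the additional $a$-successor $\mathit{top}$ iff bit $j$ of $\beta_i(x,o)$ is 1.*

*Finally, put $f=e.s_*+c.\mathbf 0$, $f'=e.u_2+e.s_*$, and*
$$u=e.e.u_1+e.f,\qquad v=e.e.r+e.f+e.f'.\qquad\square$$

Every node is below $\mathit{top}$, by Lemma 15(2). Also $u\not\le v$. Otherwise, by Lemma 3(1), $u_1$ would be below $r$, $s_*$ or $u_2$, and that node would have the colour $\{m_2\}$, which none of them has.

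Write $\Delta_0=\langle a\rangle$ and $\Delta_1=[a]$. For a binary word $w$, let $\Delta_w$ be the corresponding string of modalities.

**Lemma 17** *If $M$ accepts, $(u,v)$ has a certificate.*

**proof** Take $N$ from Lemma 13(1), and write $\beta_i(x,o)=0\beta'_i(x,o)$. Define
$$C^i_h=K_{m_i}\quad(|h|=N),\qquad C^i_h=\langle a\rangle\bigwedge_{x\in\{0,1\}}\Delta_{\beta'_i(x,\tau(hx))}\,C^i_{hx}\quad(|h|<N),$$
and put $C^i=C^i_\varepsilon$.

Each $C^i_h$ is false at $u_i$, by downward induction on $|h|$. Indeed, $u_i$ has one $a$-successor for each $x$, and the conjunct for $x$ is refuted there along the cycle $(x,\tau(hx))$. Wherever that conjunct has a diamond, the node on the cycle has only one $a$-successor. Both $C^1$ and $C^2$ are certain at $s_*$, by Lemmas 15(3) and 3(1).

*Claim: every state below $r$ satisfies $C^1$ or $C^2$.*

Suppose that $y\le q\in Q$ and that $y$ fails $\Delta_{\xi_1}B_1$ and $\Delta_{\xi_2}B_2$, where the bits $\xi_1,\xi_2$ are not both 1. Then some $a$-successor of $y$ fails both $B_1,B_2$ and is below $q\xi$ for some bit $\xi\le\xi_1\vee\xi_2$. If $\xi_i=1$, take a successor failing $B_i$. If both bits are 0, take a successor below $q0$. One exists by Lemma 8, since $q0$ is isolated by $K_{q1}$ when $q0\neq q1$, and by $F$ otherwise.

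Now let a state below $r$ fail both $C^1$ and $C^2$. The words $\beta_1(\cdot)$ and $\beta_2(\cdot)$ never have a 1 in the same place. So we can apply the preceding step $N\ell$ times, choosing a failing conjunct of each formula after the first step of each round. These choices define a play of length $N$ that follows $\tau$, and is therefore won. We end at a state that fails $K_{m_1}$ and $K_{m_2}$. It is below the automaton state reached from $r$ by some word $\preceq$ the code of the play. That automaton state is final, contrary to Lemma 15(3). The claim is proved.

Let $D=\langle e\rangle([c]F\wedge\langle e\rangle C^1)$, which is false at $u$. Let $y\le v$. Since $[e][e]C^2$ fails at $v$, there are transitions $y\xrightarrow{e}y'\xrightarrow{e}y''$ with $y''\not\models C^2$. We cannot have $y'\le f$, as $C^2$ is certain at $s_*$. So $y'$ is below $e.r$ or $f'$, and $y'\models[c]F$.

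If $y'\le e.r$, then $y''\models C^1$ by the claim. If $y'\le f'$, then $y'$ has an $e$-successor below $s_*$, because $K^-_{m_2}$ isolates $s_*$ in $f'_e$. This successor satisfies $C^1$. In both cases $y\models D$. □

In the rejecting case we must defeat all formulae, including those that do not look like strategies, with finitely many processes.

**Lemma 18** *If $M$ rejects, $(u,v)$ has a cover.*

**proof** Take $N$ from Lemma 13(2).

*Step 1: finitely many nodes below $r$.* For $i=1,2$, make a copy $\{q^i:q\in Q\}$ of the automaton nodes, with each palette reduced to its unique colour omitting $m_i$. Let $Z_0(q)=\{q^1,q^2\}$. Let $Z_{k+1}(q)$ consist of $Z_k(q)$ and all nodes
$$g_L+a.y_0+a.y_1,\qquad\emptyset\ne L\subseteq L(q),\quad y_0\in Z_k(q0),\quad y_1\in Z_k(q1).$$
These sets are finite, and their members are below $q$ by Lemma 15(2). Put $Z=Z_{N\ell+1}(r)$. Steps 2 and 3 prove:

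$(\star)$ *If $C_i$ is ν-free and false at $u_i$ for $i=1,2$, some member of $Z$ fails both $C_1$ and $C_2$.*

*Step 2: refuting two strings of modalities.* Call a pair $(w_1,w_2)$ of binary words *$k$-safe at $q$* if both of the following hold.

- If $|w_1|=|w_2|\le k$, then $w_1\vee w_2\notin G_q$.
- If both words are longer than $k$, no word of $G_q$ begins with the bitwise disjunction of their prefixes of length $k$.

Let $B_i$ be local and false at $u_i$. We show by induction on $k$ that, for such a pair, some member of $Z_{k+1}(q)$ fails both $\Delta_{w_1}B_1$ and $\Delta_{w_2}B_2$. By Lemma 15(1), $B_i$ fails at each node whose colours all omit $m_i$. So every $\Delta_wB_i$ fails at every node of the $i$-th copy.

- If both words are empty, $q$ is not final, and $q^1$ serves.
- If $w_i$ is empty and $w_j$ is not, $g_{L(q^i)}+a.(q0)^j+a.(q1)^j$ serves.
- If neither is empty and $k=0$, then $G_q=\emptyset$. No final state is reachable from $q$, so $q^1$ serves.

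In the remaining case write $w_i=\xi_iw_i'$ and $\xi=\xi_1\vee\xi_2$. The pair $(w_1',w_2')$ is $(k-1)$-safe at $q\xi$, and also at $q1$, since $G_{q1}\subseteq G_{q\xi}$. By induction some $y_1\in Z_k(q1)$ fails both formulae $\Delta_{w_i'}B_i$. If $\xi=0$, choose $y_0\in Z_k(q0)$ in the same way. Otherwise choose $i$ with $\xi_i=1$ and put $y_0=(q0)^{3-i}$. Then $g_{L(q)}+a.y_0+a.y_1$ serves.

*Step 3: reading strategies from formulae.* Call $w$ an *$i$-pattern* of $C$ if $C$ implies $\Delta_wB$ for some local $B$ false at $u_i$. By Step 2, it suffices to find a 1-pattern of $C_1$ and a 2-pattern of $C_2$ that are $N\ell$-safe at $r$.

A ν-free formula is a conjunction of local formulae and formulae $\Delta_\xi C'$. If it is false at a node reachable from $u_i$, it has an $i$-pattern. To see this, take a false conjunct. If the conjunct is local, it is false at $u_i$ by Lemma 15(1). Otherwise $C'$ is false at some $a$-successor, and induction applies.

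A formula false at $\mathit{top}$ is false at all nodes. If $C_i$ is such a formula, we may replace it by $K_{m_i}$. So assume that $C_i$ is *$i$-proper*, meaning ν-free, true at $\mathit{top}$ and false at $u_i$. Say that an $i$-proper $C$ *continues* if, for each bit $x$, there are $o\in\Gamma$, a word $w\succeq\beta_i(x,o)$ and an $i$-proper $C'$ such that $C$ implies $\Delta_wC'$.

*Every $i$-proper $C$ continues or has an $i$-pattern that does not begin with 0.* Take a conjunct false at $u_i$. A local conjunct gives the empty pattern, and a conjunct $[a]A$ gives a pattern beginning with 1. Otherwise the conjunct is $\langle a\rangle A$, where $A$ is true at $\mathit{top}$ and false at both $a$-successors of $u_i$. Fix $x$ and start from the successor for $x$.

At an inner node, a formula true at $\mathit{top}$ has no false local conjunct. So if it is false there, it has a false conjunct $\Delta_\xi A'$. Here $A'$ is true at $\mathit{top}$ and false at some other successor. If $\mathit{top}$ is among the successors, then necessarily $\xi=1$. Repeating this, we follow one of the cycles $(x,o)$ back to $u_i$, and we use a box wherever $\beta_i(x,o)$ has a 1. Hence $C$ continues.

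Put $C_{i,\varepsilon}=C_i$ and proceed by levels $n=0,1,\dots$. If $n<N$ and all $C_{i,h}$ with $i=1,2$ and $|h|=n$ continue, use their continuations to define outputs $\sigma_i(hx)$ and formulae $C_{i,hx}$. Otherwise stop.

At the last level $n\le N$ we have strategies $\sigma_1,\sigma_2$ for $n$ rounds. For $|h|=n$ we also have words $w_{i,h}$ of length $n\ell$ such that $C_i$ implies $\Delta_{w_{i,h}}C_{i,h}$. For all $h_1,h_2$, the word $w_{1,h_1}\vee w_{2,h_2}$ is $\succeq$ the code of the play with these inputs and strategies.

Choose an $i$-pattern $\rho_{i,h}$ of each $C_{i,h}$ at the last level. If $n<N$, choose them so that at least one does not begin with 0. Then $w_{i,h}\rho_{i,h}$ is an $i$-pattern of $C_i$. We find $h_1,h_2$ for which these patterns are $N\ell$-safe at $r$.

(a) If some play of length $n$ following $\sigma_1,\sigma_2$ is faulty, take its inputs and use (G1). If there is no such play, then $n<N$ by Lemma 13(2), and (b) or (c) applies.

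(b) If all $\rho_{i,h}$ are empty, take the inputs of a play that is not won, and use (G1).

(c) Otherwise we can choose $\rho_{1,h_1},\rho_{2,h_2}$ that are not both empty and do not both begin with 0. Start with a word not beginning with 0. If it is nonempty, pair it with any word of the other agent. If it is empty, pair it with a nonempty word of the other agent. If there is none, pair a nonempty word of the first agent with an empty word of the other.

If one chosen word is empty, the two patterns have different lengths and the shorter has length at most $N\ell$. Safety is then vacuous. If neither is empty, one pattern has a 1 at place $n\ell+1\le N\ell$, and (G2) gives safety. This proves $(\star)$.

*Step 4: the cover.* By $(\star)$, $Z\le u_1$ and $Z\le u_2$. For each $X\subseteq Z$ with $X\le u_2$ put
$$v_X=e.f+\sum_{y\in X}e.e.y,$$
and let $Y$ be the set of these processes. We use Lemma 3(2) repeatedly.

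We have $e.y\le e.r$ for $y\in X$. Also $(v_X)_e\le f'$, because the $e$-successors of this set are $X\cup\{s_*\}$ and every selection of it contains $X$. Hence $v_X\le v$.

It remains to show $Y\le u$. Clause (S1) holds because $v_Z\in Y$ and $\{e.y:y\in Z\}\le e.u_1$. For (S2), a selection containing $f$ is answered by $f$. Any other selection is $\{e.y:y\in X'\}$, where $X'$ meets every $X\subseteq Z$ with $X\le u_2$. Let $C_1$ be ν-free and false at $u_1$. By $(\star)$, the set $X=\{y\in Z:y\not\models C_1\}$ satisfies $X\le u_2$, so $C_1$ fails somewhere in $X'$. Thus $X'\le u_1$, and the selection is answered by $e.u_1$. □

### 3.4 Reduction to one action

We need two encodings into one action. One preserves covers, and the other preserves separation.

**Definition 19** *Let $S,S'$ be finite sets of states over actions $a_1,\dots,a_n$, where $n\ge2$. Assume that both are closed under transitions and that each member of $S'$ is below a member of $S$. For $s\in S\cup S'$ and $1\le k\le n$ define*
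$$\begin{aligned}
\bar s&=\sum_k a.\mathrm{cmp}_k(s)\ \ \Big[+\sum_k a.J_k\Big],\\
\mathrm{cmp}_k(s)&=a.\mathrm{pay}_k(s)+\sum_{1\le j\le n,\ j\ne k}a.a^j.\mathbf 0\ \ \Big[+\,a.a^{n+k}.\mathbf 0+\sum_{1\le j<k}a.a^{n+j}.\kappa\Big],\\
\mathrm{pay}_k(s)&=a^{2n+1}.\mathrm{set}_k(s),\qquad \mathrm{set}_k(s)=\sum_{t\in s_{a_k}}a.\bar t,\\
J_k&=a.a^k.\mathbf 0+\sum_{s\in S}\mathrm{cmp}_k(s).
\end{aligned}$$
*The padded encoding includes the bracketed summands, and the bare encoding omits them.* □

The state $\mathrm{cmp}_k(s)$ depends on $s$ only through the set $s_{a_k}$. The encoding of $S$ does not depend on $S'$. Put
$$H_j=[a]^j\langle a\rangle T,\qquad E_j=\langle a\rangle^j[a]F.$$
Thus $E_j$ says that some path of length $j$ ends in a deadlock, and $H_j$ is its negation. As both lie in $\mathcal L_d$, each is certain wherever it is true.

**Lemma 20**

1. *In both encodings, each ν-free $A$ has a ν-free translation $\bar A$ over $\{a\}$ such that $s\models A$ iff $\bar s\models\bar A$. Hence $\bar s\le\bar t$ implies $s\le t$. If $A$ is certain at $s\in S$, then $\bar A$ is certain at $\bar s$.*
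2. *Let $P\subseteq S'$, $s\in S$ and $P\le s$. Then $\bar P\le\bar s$ in the padded encoding. The same holds in the bare encoding if, for each $k\ge2$, all members of $S'$ have the same $a_k$-successors.*
3. *The bare encoding of a separated member of $S$ is separated.*

**proof** Distances to deadlocks give the following facts.

- Among the successors of $\bar s$, only $\mathrm{cmp}_k(s)$ satisfies $H_{k+1}$. So $E_{k+1}$ isolates it.
- Among the successors of $\mathrm{cmp}_k(s)$, only $\mathrm{pay}_k(s)$ satisfies $H=\bigwedge_{0\le j\le2n}H_j$.
- The formula $[a]^{n+1}E_{k-1}$ isolates $\mathrm{pay}_k(s)$ among these successors. Indeed, $a^j.\mathbf 0$ has no path of length $n+1$ for $j\le n$. Moreover $E_{k-1}$ holds at $a^{k-1}.\mathbf 0$ and at $a^{j-1}.\kappa$ for $1\le j<k$, but not at $a^n.\mathrm{set}_k(s)$.

*Item 1.* Put $\pi_kB=\langle a\rangle(H_{k+1}\wedge\langle a\rangle(H\wedge\langle a\rangle^{2n+1}B))$. Then $\bar s\models\pi_kB$ iff $\mathrm{set}_k(s)\models B$. Translate $\langle a_k\rangle A$ by $\pi_k\langle a\rangle\bar A$ and $[a_k]A$ by $\pi_k[a]\bar A$, and keep $T,F,\wedge$. The equivalence follows by induction.

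Consider the states $y$ that are below some $\bar s$ with $s\in S$. For each such $y$ fix one such $s$. By Lemmas 8 and 3(1), for each $k$ we can fix a path from $y$ through a state below $\mathrm{cmp}_k(s)$ and a state below $\mathrm{pay}_k(s)$ to a state $y[k]$ below $\mathrm{set}_k(s)$. Then $y[k]\models B$ implies $y\models\pi_kB$. All successors of $y[k]$ are again among the states considered.

Define new states $y^\circ$ by letting $y^\circ\xrightarrow{a_k}y'^\circ$ iff $y[k]\xrightarrow{a}y'$. By induction on $A$, $y^\circ\models A$ implies $y\models\bar A$. So $y\le\bar s$ implies $y^\circ\le s$. If $A$ is certain at $s$, we obtain $y^\circ\models A$ and then $y\models\bar A$.

*Item 2.* Start from the set simulation of Lemma 2. For all $P\le s$ as in the statement, add the pairs
$$(\bar P,\bar s),\qquad(\mathrm{cmp}_k(P),\mathrm{cmp}_k(s)),\qquad(a^j.\mathrm{set}_k(P),\,a^j.\mathrm{set}_k(s))\quad(0\le j\le2n+1),$$
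where the operations act elementwise on $P$. In the padded case also add $(\{\mathrm{cmp}_k(y),\mathrm{cmp}_{k'}(y')\},J_k)$ for $y,y'\in S'$ and $k<k'$. We check that the result is a set simulation.

For pairs of the third kind with $j=0$, the clauses are those for $P\le s$ and the action $a_k$. For $j>0$ they are immediate. For the second kind, every successor other than the $\mathrm{pay}_k$ states is common to both sides. A selection contains either such a common successor or all of $\mathrm{pay}_k(P)$.

For the first kind, (S1) is clear. In the padded case a selection contains some $J_k$, or two states $\mathrm{cmp}_k(y),\mathrm{cmp}_{k'}(y')$ with $k<k'$, or all of $\mathrm{cmp}_k(P)$ for one $k$. In the bare case $\mathrm{cmp}_k(P)$ is a singleton for $k\ge2$, so a selection always contains all of $\mathrm{cmp}_k(P)$ for some $k$. Each possibility has an answer in the relation.

Finally, consider a pair with right side $J_k$. A successor $\mathrm{pay}_k(s)$ of $J_k$ has the form $a^{n+k}.z$. By Lemma 3(3) it is matched by $\{a^{n+k}.\mathbf 0,\ a^{n+k}.\kappa\}$, whose members are successors of $\mathrm{cmp}_k(y)$ and $\mathrm{cmp}_{k'}(y')$ respectively. Every other successor of $J_k$ is itself a successor of one of these two states. This gives (S1). A selection contains a successor of $\mathrm{cmp}_k(y)$. This is either a successor of $J_k$ or $\mathrm{pay}_k(y)$. The latter is answered by $\mathrm{pay}_k(s)$ for any $s\in S$ above $y$. This gives (S2).

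*Item 3.* The states $\mathrm{cmp}_k(s)$ and $\mathrm{pay}_k(s)$ were isolated above. The successor $a^j.\mathbf 0$ of $\mathrm{cmp}_k(s)$ is isolated by $H_j$. The successors of $\mathrm{set}_k(s)$ are isolated by translated formulae, by item 1. A sole successor is isolated by $F$. □

### 3.5 The main theorem

A certificate for $(u,v)$ does not make $v$ minimal, since our construction deliberately puts many inequivalent processes below $v$. The next lemma attaches a test of $(u,v)$ to every state, including the states of the test itself. One certificate then isolates all states at once, while a cover defeats all the tests at once.

**Lemma 21** *From processes $u\not\le v$ over $\{a\}$ one can compute a process $z\models H_0\wedge H_1$ over $\{a\}$ such that:*

1. *if $(u,v)$ has a certificate over $\{a\}$, then $z$ is separated;*
2. *if $(u,v)$ has a cover, there is a process $y$ with $y\le z$ and $z\not\le y$.*

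**proof** Let $S$ be the set of states reachable from $u$ or $v$. Take a new action $b_t$ for each $t\in S$, and for $s\in S$ define
$$\hat s=\sum_{s'\in s_a}a.\hat s'+\sum_{t\in S}b_t.\hat v+b_s.\hat u .$$
Let $z$ be the bare encoding of $\hat v$, with $a_1=a$. It satisfies $H_0\wedge H_1$.

*Item 1.* Let $D$ be the certificate. It is false at $\hat u$. It is certain at $\hat v$, because deleting all $b_t$-transitions turns a state below $\hat v$ into a state below $v$ and does not affect $D$. Hence $[b_t]D$ is false at $\hat t$, and is certain at every other $\hat s$ by Lemma 3(1). So $\hat v$ is separated, and Lemma 20(3) applies.

*Item 2.* Let $Y$ be the cover, and let $S'$ be the set of states reachable from $Y$. For $y\in S'$ define
$$\check y=\sum_{y'\in y_a}a.\check y'+\sum_{t\in S}\sum_{y'\in Y}b_t.\check y' .$$
The pairs $(\check P,\hat s)$ with $P\subseteq S'$, $s\in S$ and $P\le s$ form a set simulation. For the action $a$ this is Lemma 2. For $b_t$, clause (S1) holds since $Y\le u$ and $Y\le v$. Clause (S2) holds since every selection contains some $\check y'$ with $y'\le v$.

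Fix $y_0\in Y$. Then $\check y_0\le\hat v$. If also $\hat v\le\check y_0$, then $\hat u\le\check y'$ for some $y'\in Y$. Restricting to formulae over $\{a\}$ gives $u\le y'\le v$, contrary to assumption.

Each member of $S'$ is below a member of $S$ by Lemma 3(1), so each $\check y$ is below some $\hat s$. All $\check y$ have the same $b_t$-successors. By Lemma 20(1) and (2), the bare encoding of $\check y_0$ is the required process. □

**Theorem 22** *For each of the three problems of Definition 9, one can compute from $M$ an instance $I_M$ over the single action $a$ such that:*

1. *if $M$ accepts, $I_M$ is positive among all states;*
2. *if $M$ rejects, $I_M$ is negative already among processes.*

**proof** Apply the padded encoding to the states reachable from the pair of Definition 16, and call the encoded pair $(u,v)$ again. By Lemmas 17, 18 and 20, we have $u\not\le v$, there is a certificate $D$ if $M$ accepts, and there is a cover $Y$ if $M$ rejects. For the last point, take $S'$ in Definition 19 to be the states reachable from the original cover. Let $z$ be given by Lemma 21, together with $y$ if $M$ rejects.

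*Minimality.* Take $I_M=z$, and apply Lemmas 8 and 21.

*Incompatibility.* Take the pair $a.v$ and $a.v+a.u$. If $M$ accepts, $[a]D$ is certain at the first and false at the second. If $M$ rejects, $\sum_{y'\in Y}a.y'$ is below both, by Lemma 3(2).

*Determination.* Take $p=a.\kappa+a.\mathbf 0+a.z$.

Suppose $M$ accepts. Then $\kappa$, $\mathbf 0$ and $z$ are separated; for $\kappa$ use $[a]F$ and $\langle a\rangle T$. Let $q\sim_d p$. Since $q\le p$, each successor of $q$ is below one of these three processes, and so is strongly equivalent to it. In particular we may regard $q$ as a process. Since $p\le q$, each of the three is below a successor of $q$. That successor is minimal, so the two are strongly equivalent. Hence $q\sim p$.

Suppose $M$ rejects, and let $q=p+a.y$. By Lemma 3, $y\le z$ gives $q\le p$, and $\{\kappa,\mathbf 0\}\le y$ gives $p\le q$. But $y\not\sim z$. Also $y$ satisfies $H_0\wedge H_1$, which $\kappa$ and $\mathbf 0$ do not. Hence $q\not\sim p$. □

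**Theorem 23** *Let $\mathcal A$ be any nonempty finite alphabet. Determination, minimality and incompatibility of finite-state processes over $\mathcal A$ are each $\Pi^0_1$-complete among processes and $\Sigma^0_1$-complete among all states, under many-one reductions.*

**proof** The upper bounds are Proposition 10. Unused actions do not affect Theorem 22, by Lemmas 2 and 3(1). For hardness we use the usual argument for effectively inseparable sets. By the recursion theorem [10], a machine $M$ may compute its own instance $I_M$. Let a machine $M_0$ be given.

First let $M$ run, in parallel, $M_0$ and a search for a process refuting $I_M$. It rejects if $M_0$ halts first, and accepts if the search succeeds first. The latter is impossible by Theorem 22(1). So if $M_0$ halts, $M$ rejects and $I_M$ is negative among processes. If $M_0$ does not halt, the search never succeeds, and $I_M$ is positive among processes. This proves $\Pi^0_1$-hardness.

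Next let $M$ run, in parallel, $M_0$ and the semi-decision procedure of Proposition 10 for $I_M$ among all states. It accepts if $M_0$ halts first, and rejects if the procedure succeeds first. The latter is impossible by Theorem 22(2). As before, $I_M$ is positive among all states iff $M_0$ halts. □

**Corollary 24** *Over any nonempty finite alphabet:*

1. *Some process is determined among processes, yet has the same $\mathcal L_d$-facts as an infinite-state system that is not strongly equivalent to it.*
2. *For processes $p$ not determined among processes, no computable function of the size of $p$ bounds the size of a smallest process $q$ with $q\sim_d p$ and $q\not\sim p$.*

**proof** Determination among all states implies determination among processes. The two properties differ, since a $\Pi^0_1$-complete set is not $\Sigma^0_1$. This gives item 1. A bound as in item 2 would make determination among processes decidable by exhaustive search. □

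## 4 Conclusion

Removing ∨ and μ from the facts leaves a decidable preorder in which every finite-state process has a characteristic formula. Nevertheless, no algorithm can tell whether the removal loses information about a given target, even with one action. Nor can an algorithm tell from a process $p'$ whether the guarantee $p\le_d p'$ of [6] fixes the target up to strong equivalence. Among finite-state processes, neither property even has a sound and complete effective proof system.

These results concern the gap between $\sim_d$ and $\sim$, and they do not obstruct identification in the limit up to $\sim_d$. They also depend on recursion. By Lemma 3(1), a state below an acyclic process has bounded depth, so for acyclic inputs there are finitely many candidates up to $\sim$ and all three problems are decidable. We have not determined their complexity in that case.
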